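# Active Elements and the Benefit of the Universum in Multiclass SVM with Many Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic solution of the multiclass SVM, and of the multiclass Universum SVM (MU-SVM) with hard Universum constraints, when the number of classes grows. The setting is a balanced Gaussian model with weakly separated classes, in which the effective dimension exceeds the number of samples *per class* by a polylogarithmic factor. We obtain explicit formulas for the number of active dual elements of every sample and for the test error. For white noise, $L$ classes and dimension proportional to the sample size, each sample has on the order of $\sqrt{L\log L}$ active elements, whereas the efficient span bound for MU-SVM assumes two. In a spiked model, a Universum much smaller than the training set lowers the test error from $1-o(1)$ to $o(1)$ and attains the information-theoretic threshold.

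## 1 Introduction

Many recognition problems have high-dimensional inputs, many categories and few samples per category. Dhar, Ramakrishnan, Cherkassky and Shah [1] extended Universum learning [2] to the multiclass SVM of Crammer & Singer (C&S) [3]. Their MU-SVM asks additional samples, which belong to none of the classes, to lie on all the decision boundaries.

Their work leaves two questions. First, their span bound assumes that each Type 1 support vector has two active dual elements. They report this as typical in high dimension and defer its analysis. Their later paper [4] treats the assumption as an approximation. Second, they find that some Universa help and others do not, and they explain the difference only through histograms.

Existing theory follows two approaches. The first keeps the number of classes fixed [5, 6]. The second lets it grow but studies minimum-norm interpolation [7, 8]. Interpolation coincides with the SVM under conditions that make *all* dual elements active, as shown by Wang, Muthukumar and Thrampoulidis [9], the work closest to this paper. These approaches do not describe an SVM with many classes and a sparse dual solution, which is the situation that extreme classification solvers exploit [10].

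We answer both questions for Gaussian classes, under Assumptions A and B below. There are three contributions.

1. We find the number of active elements of every training sample up to a factor $1+o(1)$, over a range running from polylogarithmic to $L$.
2. We find the test error. It gives an explicit criterion for whether a given Universum helps.
3. In a spiked model, we show that MU-SVM attains the information-theoretic threshold while the SVM fails for every value of $C$.

Section 2 recalls the multiclass SVM. Section 3 gives the results on active elements and test error. Section 4 compares the two machines, and Section 5 concludes. The proofs are in the appendix.

## 2 Multiclass SVM

Let $(\mathbf x_i,y_i)_{i=1}^n$ be training samples with $\mathbf x_i\in\mathbb R^d$ and $y_i\in\{1,\dots,L\}$. Put $e_{il}=\mathbb 1[l\ne y_i]$. The C&S machine solves
$$
\min_{\mathbf w,\xi}\ \frac12\sum_l\|\mathbf w_l\|^2+C\sum_i\xi_i
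\quad\text{s.t.}\quad(\mathbf w_{y_i}-\mathbf w_l)^\top\mathbf x_i\ge e_{il}-\xi_i\quad\forall i,l, \tag{1}
$$
and predicts $\arg\max_l\mathbf w_l^\top\mathbf x$. We allow $C=\infty$, the hard margin. With $K_{ij}=\mathbf x_i^\top\mathbf x_j$, the dual is
$$
\max_{\boldsymbol\alpha}\ -\frac12\sum_{i,j,l}\alpha_{il}\alpha_{jl}K_{ij}-\sum_{i,l}\alpha_{il}e_{il}
\quad\text{s.t.}\quad\sum_l\alpha_{il}=0,\quad\alpha_{iy_i}\le C,\quad\alpha_{il}\le0\ \ (l\ne y_i), \tag{2}
$$
and $\mathbf w_l=\sum_i\alpha_{il}\mathbf x_i$.

**Definition 1** (following [1]). The *active elements* of sample $i$ are the classes $l$ with $\alpha_{il}\ne0$. The sample is a *Type 1* support vector if $0<\alpha_{iy_i}<C$.

## 3 Multiclass Universum SVM with many classes

### 3.1 Formulation

Given Universum samples $\mathbf x_1^*,\dots,\mathbf x_m^*$, MU-SVM penalizes, at cost $C^*$, the amount by which their class scores differ by more than $\Delta$. We study $\Delta=0$ and $C^*=\infty$. This adds to (1) the constraints
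$$
(\mathbf w_c-\mathbf w_l)^\top\mathbf x_j^*=0\qquad\forall j,c,l. \tag{3}
$$
Subtracting the average of the $\mathbf w_l$ preserves all constraints and cannot increase the norm. So the solution has $\sum_l\mathbf w_l=0$, and (3) then gives $\mathbf w_l^\top\mathbf x_j^*=0$.

MU-SVM is therefore the SVM on the inputs $P\mathbf x_i$, where $P$ projects onto the orthogonal complement of the Universum. For two classes this observation is due to Sinz et al. [11]. The case $P=I$ is the ordinary SVM, so the results below cover both machines.

**Assumption A** (Gaussian classes). Each class has $k$ training samples, so $n=kL$. They are $\mathbf x_i=\boldsymbol\mu_{y_i}+\mathbf z_i$, where the $\boldsymbol\mu_l\sim N(0,B_0)$ and $\mathbf z_i\sim N(0,S_0)$ are all independent. A test sample has a uniformly random class and fresh noise. The Universum and $C$ are fixed.

A random Universum independent of these data is handled by conditioning on it. Write
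$$
S=PS_0P,\qquad B=PB_0P,\qquad\Lambda=\log n.
$$

**Assumption B** (many classes, high dimension, weak separation). We have $S\ne0$ and
$$
L\ge\Lambda^{20},\qquad\frac{\operatorname{tr}S^2}{\|S\|^2}\ge k\Lambda^{20},\qquad k\Lambda^{20}B\preceq S .
$$

The exponent 20 is not optimized. The dimension is compared with $k$, so the total sample size $n$ may be much smaller or much larger than $d$. Two numbers govern the solution:
$$
u=\frac{\operatorname{tr}S}{\sqrt{k\operatorname{tr}S^2}},\qquad
\gamma=\frac{\sqrt k\,\operatorname{tr}B}{\sqrt{\operatorname{tr}S^2}}. \tag{4}
$$

### 3.2 Active elements

Let $Z$ be standard normal, $\bar\Phi(x)=\Pr(Z>x)$ and $\psi(x)=\mathbb E(Z-x)_+$. Define $t$ and $a$ by
$$
(L-1)\,\psi(t)=u,\qquad a=(L-1)\,\bar\Phi(t). \tag{5}
$$
Throughout, $n$ exceeds an absolute constant, and all implied constants are absolute.

**Theorem 1.** *Let Assumptions A and B hold. Let $C\in(0,\infty]$ and $A=\min(C,1/\operatorname{tr}S)$. With probability at least $1-1/n$, problem (2) for the inputs $P\mathbf x_i$ has a unique solution, and:*

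1. *every sample has $\alpha_{iy_i}=A\,(1+O(1/\log n))$;*
2. *every sample has $a\,(1+O(1/\log n))$ active elements, and $a\ge\log^{10}n$;*
3. *every class has $\|\mathbf w_l-A\mathbf s_l\|=O(1/\log n)\,\|A\mathbf s_l\|$, where $\mathbf s_l=\sum_{i:y_i=l}P\mathbf x_i$.*

**Proof.** See Appendix A.4.

If $C\ge2/\operatorname{tr}S$, every sample is a Type 1 support vector. This is complete data piling at the margin. No sample then satisfies the two-element assumption of [1].

**Corollary 1.** *Consider a sequence of problems satisfying Assumptions A and B with $n\to\infty$. If $u/L\to0$, then $a\sim u\sqrt{2\log(L/u)}$. If $u/L\to\infty$, then $a\sim L$. In particular, if $S=I_d$ and $d=o(nL)$, then*
$$
a\sim\sqrt{\frac{dL}{n}\,\log\frac{nL}{d}}. \tag{6}
$$

**Proof.** See Appendix A.6.

### 3.3 Test error

**Theorem 2.** *Under Assumptions A and B, for every $C\in(0,\infty]$, the expected test error equals*
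$$
\Pr\Big(\gamma+Z_0<\max_{1\le l<L}Z_l\Big)+O(1/\log^2n), \tag{7}
$$
*where $Z_0,\dots,Z_{L-1}$ are independent standard normal variables.*

**Proof.** See Appendix A.5.

The leading term of (7) is the classical error probability of orthogonal signalling. It is strictly decreasing in $\gamma$ and falls from 1 to 0 around $\gamma=\sqrt{2\log L}$.

**Corollary 2.** *Suppose Assumptions A and B hold both with and without the Universum. The Universum lowers the leading term of (7) if and only if*
$$
\frac{(\operatorname{tr}PB_0)^2}{\operatorname{tr}\big((PS_0)^2\big)}>\frac{(\operatorname{tr}B_0)^2}{\operatorname{tr}S_0^2}. \tag{8}
$$
*Now let $B_0=bI_d$ with $b>0$, and let the Universum span $m\ge1$ dimensions. Then (8) fails if $S_0$ is a multiple of $I_d$, and it holds if*
$$
\frac1m\operatorname{tr}\big((I-P)S_0\big)\ge\sqrt{2\operatorname{tr}(S_0^2)/d}. \tag{9}
$$

**Proof.** See Appendix A.6.

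The left side of (9) is the average noise variance along the span of the Universum. Condition (9) is thus a quantitative counterpart of the rule of thumb in [1] that a widely spread Universum is useful.

## 4 Comparison between multiclass SVM and MU-SVM

By Theorem 1, the SVM essentially builds $\mathbf w_l$ from class $l$ alone. It makes almost no use of what the other $n-k$ samples reveal about the noise. A labeled sample spreads a fixed dual mass over $a$ classes, whereas a Universum sample constrains all $L$ classes exactly. The next theorem shows how much this can matter.

Let $\Pi$ project onto $r$ nuisance directions, and take
$$
S_0=I_d+\theta\Pi,\qquad B_0=bI_d\qquad(\theta,b>0).
$$
Let the Universum consist of $m$ independent draws from $N(0,S_0+b'I_d)$ with $0\le b'\le1$, independent of the training and test data. The choice $b'=b$ describes samples from further classes of the same domain, the kind of Universum used in [1].

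**Theorem 3.** *In this model, let Assumption A hold and let $n\to\infty$ with*
$$
L\ge\Lambda^{20},\quad r\ge k\Lambda^{20},\quad kb\le\Lambda^{-20},\quad\frac{r\theta^2}{d}\to\infty,\quad\sqrt{rd}\ll m\ll d,\quad\frac{b^2kd}{2\log L}\to\kappa\in(0,\infty).
$$
*For every deterministic sequence of values $C\in(0,\infty]$:*

1. *the expected test error of the SVM tends to 1;*
2. *if $\kappa>1$, the expected test error of MU-SVM tends to 0;*
3. *if $\kappa<1$, the expected test error of every classifier tends to 1, even if it knows $S_0$ and $B_0$.*

**Proof.** See Appendix A.7.

Table 1 gives a high-dimensional, low-sample-size setting that satisfies the hypotheses.

**Table 1.** A setting for Theorem 3, with $b=\sqrt{2\kappa\log L/(kd)}$ and $d\to\infty$.

| Samples per class $k$ | Classes $L$ | Training size $n$ | Universum size $m$ | Rank $r$ | Strength $\theta$ |
|---|---|---|---|---|---|
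| $d^{0.1}$ | $d^{0.8}$ | $d^{0.9}$ | $d^{0.7}$ | $d^{0.2}$ | $d^{0.5}$ |

Here the Universum is a vanishing fraction of the data. Raising $L$ to any fixed power of $d$ leaves the hypotheses intact. So no polynomial number of additional *labeled* classes repairs the SVM, while $d^{0.7}$ samples used as *contradictions* do.

The Universum need not come from outside the problem. The difference of two held-out samples of one class has law $N(0,2S_0)$ and is independent of the remaining data. Up to scale, this is the case $b'=0$.

## 5 Conclusions

For many weakly separated Gaussian classes in high dimension, the number of active elements is given by (5) and the test error by (7). In this regime the SVM is asymptotically a class-averaging rule, and a Universum helps by removing noise directions that the SVM leaves untouched.

The results concern the linear kernel, balanced classes and hard Universum constraints with $\Delta=0$. They do not cover a fixed small number of classes, as in the experiments of [1]. They also do not cover noise dominated by only about $k$ directions.

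## References

[1] S. Dhar, N. Ramakrishnan, V. Cherkassky, M. Shah. Universum learning for multiclass SVM. arXiv:1609.09162, 2016.

[2] J. Weston, R. Collobert, F. Sinz, L. Bottou, V. Vapnik. Inference with the Universum. ICML, 2006.

[3] K. Crammer, Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. JMLR 2, 2001.

[4] S. Dhar, V. Cherkassky, M. Shah. Multiclass Universum SVM. arXiv:1808.08111, 2018.

[5] C. Thrampoulidis, S. Oymak, M. Soltanolkotabi. Theoretical insights into multiclass classification: a high-dimensional asymptotic view. arXiv:2011.07729, 2020.

[6] B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, L. Zdeborová. Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions. NeurIPS, 2021.

[7] V. Subramanian, R. Arya, A. Sahai. Generalization for multiclass classification with overparameterized linear models. arXiv:2206.01399, 2022.

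[8] D. X. Wu, A. Sahai. Precise asymptotic generalization for multiclass classification with overparameterized linear models. arXiv:2306.13255, 2023.

[9] K. Wang, V. Muthukumar, C. Thrampoulidis. Benign overfitting in multiclass classification: all roads lead to interpolation. arXiv:2106.10865, 2021.

[10] I. Yen, X. Huang, P. Ravikumar, K. Zhong, I. Dhillon. PD-Sparse: a primal and dual sparse approach to extreme multiclass and multilabel classification. ICML, 2016.

[11] F. Sinz, O. Chapelle, A. Agarwal, B. Schölkopf. An analysis of inference with the Universum. NIPS 20, 2008.

[12] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. Probab. Theory Related Fields 170, 2018.

[13] Y. Zhong, N. Boumal. Near-optimal bounds for phase synchronization. SIAM J. Optim. 28, 2018.

[14] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist. 28, 2000.

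[15] S. Verdú, T. S. Han. A general formula for channel capacity. IEEE Trans. Inform. Theory 40, 1994.

## A Proofs

The proof of Theorem 1 has three steps. We write optimality in (2) as a fixed-point equation for the row update of [3]. We then clip the inputs of that update, which makes it a contraction. Finally, we resample one observation at a time to show that the clipping never takes effect. The last step follows the leave-one-out method for entrywise bounds [12, 13].

In A.1–A.5 all vectors have already been projected by $P$. Put
$$
q=\operatorname{tr}S,\qquad v=\sqrt{k\operatorname{tr}S^2},\qquad\omega=q/a,\qquad\delta=1/\Lambda,\qquad\|\mathbf r\|_S^2=\mathbf r^\top S\mathbf r .
$$
Thus $u=q/v$ and $k\operatorname{tr}B=\gamma v$. Assumption B and the inequality $q\ge\operatorname{tr}S^2/\|S\|$ give
$$
u\ge\Lambda^{10},\qquad k\|S\|\le\Lambda^{-10}v,\qquad k\sqrt{\operatorname{tr}BS}\le\Lambda^{-10}v,\qquad k\operatorname{tr}B\le\Lambda^{-20}q. \tag{10}
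$$

### A.1 The Gaussian tail

Let $R=\psi/\bar\Phi$, so that $\omega=vR(t)$ by (5). Let $\varphi$ be the standard normal density. Since $\psi$ is log-concave, $\varphi/\bar\Phi\le1/R$. Hence $R'=-1+R\varphi/\bar\Phi\in[-1,0]$.

We also use the elementary bounds $R(x)\ge-x$ and $R(x)\gtrsim1/(1+x_+)$, together with $R(x)\le1$ and $\psi(x)\le\varphi(x)$ for $x\ge0$. The last of these gives $t\le\sqrt{2\Lambda}$. If $t\ge0$ then $a\ge u$, and otherwise $a\ge(L-1)/2$. Therefore
$$
v\lesssim\sqrt\Lambda\,\omega,\qquad v|t|\lesssim\Lambda\omega,\qquad\Lambda^{10}\le a\lesssim\sqrt\Lambda\,u. \tag{11}
$$

On the interval $t\pm R(t)/2$ we have $\varphi/\bar\Phi\le2/R(t)$. Integrating once, and then again, gives for $|x|\le1/2$
$$
\bar\Phi\big(t+xR(t)\big)=\bar\Phi(t)\big(1+O(|x|)\big),\qquad
\psi\big(t+xR(t)\big)=\psi(t)\big(1-x+O(x^2)\big). \tag{12}
$$

### A.2 A good event

Define
$$
h_{il}=\sum_{j\ne i:\,y_j=l}K_{ij},\qquad J_l=\{i:\ y_i=l\ \text{ or }\ h_{il}\ge vt-3\delta\omega\}.
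$$

**Lemma 1.** *There is an absolute constant $c_0$ such that the following hold with probability at least $1-n^{-5}$.*

**(G1)** *For all samples $i,j$ and classes $c$,*
$$
|K_{ii}-q|\lesssim\Lambda^{-9}q,\qquad|h_{iy_i}|\lesssim\Lambda^{-9}q,\qquad
\big|\boldsymbol\mu_c^\top\mathbf x_j-\mathbb 1[y_j=c]\operatorname{tr}B\big|+\|\boldsymbol\mu_c\|_S\lesssim\Lambda^{-9}v/k .
$$
*For $i\ne j$, also $|\mathbf z_i^\top\mathbf x_j|\lesssim\Lambda v/\sqrt k$.*

**(G2)** *If $|J|\le3c_0ak$, then $\|K_{JJ}-qI\|\lesssim\Lambda^{-4}q$.*

**(G3)** *For every set $J$ and every $\boldsymbol\pi\in\mathbb R^J$,*
$$
\Big\|\sum_{j\in J}\pi_j\mathbf z_j\Big\|_S\lesssim\Big(\sqrt{\operatorname{tr}S^2}+\|S\|\sqrt{|J|\Lambda}\Big)\|\boldsymbol\pi\| .
$$

**(G4)** *For every $i$, $\max_{l\ne y_i}h_{il}\lesssim\sqrt\Lambda\,v$. For $x\in\{\pm\delta,\pm3\delta\}$,*
$$
\#\{l\ne y_i:h_{il}>vt+x\omega\}=a\big(1+O(\delta)\big),\qquad
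\sum_{l\ne y_i}(h_{il}-vt-x\omega)_+=q\big(1-x+O(\delta^2)\big).
$$

**(G5)** *For every $l$, $|J_l|\le c_0ak$.*

**Proof.** We use two standard facts.

- A polynomial of degree at most two in Gaussian variables lies within $O(\Lambda)$ standard deviations of its mean with probability at least $1-n^{-10}$.
- For $N$ independent $N(0,\Sigma)$ vectors and $x\ge N$, the Gram matrix is within $O(\sqrt{x\operatorname{tr}\Sigma^2}+x\|\Sigma\|)$ of $(\operatorname{tr}\Sigma)I$ in operator norm, with probability at least $1-e^{-x}$. This follows from the chi-square bound of [14] and a $1/4$-net.

*Proof of (G1).* Apply the first fact and (10).

*Proof of (G2) and (G3).* Apply the second fact with $x=10|J|\Lambda$, which permits a union bound over all sets $J$. For the vectors $S^{1/2}\mathbf z_j$ it gives (G3). For the vectors $\mathbf z_j$ and $|J|\lesssim ak$, the deviation from $qI$ is, by (10) and (11),
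$$
O\big(\sqrt{a\Lambda}\,v+ak\Lambda\|S\|\big)=O(\Lambda^{-4}q).
$$
Each class mean occurs at most $k$ times in $J$. So the matrix with rows $\boldsymbol\mu_{y_j}$, $j\in J$, has squared norm $O\big(k(\operatorname{tr}B+ak\Lambda\|B\|)\big)=O(\Lambda^{-20}q)$. This proves (G2).

*Proof of (G4).* Condition on $\mathbf x_i$. The $h_{il}$ with $l\ne y_i$ are then independent centered normals with common variance $k\,\mathbf x_i^\top(S+kB)\mathbf x_i$. By the first fact, this variance is $v^2(1+O(\Lambda^{-9}))$. The bound on the maximum follows.

By (11), the standardized value of the level $vt+x\omega$ is $t+(x+O(\Lambda^{-8}))R(t)$. So (5) and (12) give the stated values for the expectations. The count concentrates by Chernoff's bound, since $a\ge\Lambda^{10}$.

For the sum, truncate $h_{il}$ at a large multiple of $\sqrt\Lambda\,v$, which changes the mean negligibly. Each summand is then $O(\Lambda\omega)$. Bernstein's inequality bounds the relative deviation by $O(\Lambda/\sqrt a)=O(\Lambda^{-4})$.

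*Proof of (G5).* Condition on all class means and on the samples of class $l$. The $h_{il}$ with $y_i\ne l$ are independent normals. By the first fact, their means are $O(\Lambda^{-9}v)$ and their variance is $\|\mathbf s_l\|_S^2=v^2(1+O(\Lambda^{-9}))$. By (12), each such $i$ belongs to $J_l$ with probability $O(\bar\Phi(t))$. Chernoff's bound finishes the proof. ∎

Call this event $\mathcal G$.

### A.3 The row update

For a dual matrix $\boldsymbol\alpha$, define the fields
$$
g_{il}(\boldsymbol\alpha)=\sum_{j\ne i}K_{ij}\alpha_{jl}.
$$
With the other rows fixed, the best row $i$ in (2) is the Euclidean projection of $-(\mathbf g_i+\mathbf e_i)/K_{ii}$ onto its constraint set. Denote it by $T_i(\mathbf g_i)$. The map $T_i$ is $1/K_{ii}$-Lipschitz. Explicitly,
$$
\alpha_{il}=-\frac{(g_{il}-\tau)_+}{K_{ii}}\quad(l\ne y_i),\qquad
\alpha_{iy_i}=\min\Big(C,\frac{1+\tau-g_{iy_i}}{K_{ii}}\Big),
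$$
where $\tau$ is a zero of the nonincreasing function
$$
F(\tau)=\sum_{l\ne y_i}(g_{il}-\tau)_+-\min\big(CK_{ii},\,1+\tau-g_{iy_i}\big).
$$
The objective in (2) is smooth and concave, and the constraints separate by rows. So $\boldsymbol\alpha$ is optimal whenever $\boldsymbol\alpha_i=T_i(\mathbf g_i(\boldsymbol\alpha))$ for all $i$.

Let $\mathcal B_i$ be the box of field vectors satisfying
$$
|g_{il}-Ah_{il}|\le A\delta\omega\quad(l\ne y_i),\qquad|g_{iy_i}-Ah_{iy_i}|\le A\Lambda^{-5}q .
$$

**Lemma 2.** *On $\mathcal G$, let $\mathbf g_i\in\mathcal B_i$ and $\boldsymbol\alpha_i=T_i(\mathbf g_i)$. Then $|\tau/A-vt|<2\delta\omega$, and $F$ has slope at most $-a/2$ on this interval. The row has $a(1+O(\delta))$ nonzero entries, and $g_{il}<\tau$ whenever $i\notin J_l$. Moreover,*
$$
\alpha_{iy_i}=A\big(1+O(\Lambda^{-5})\big),\qquad\max_{l\ne y_i}|\alpha_{il}|\lesssim\frac{A\Lambda}{a},\qquad\sum_{l\ne y_i}\alpha_{il}^2\lesssim\frac{A^2\Lambda}{a}. \tag{13}
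$$

**Proof.** Suppose $|\tau/A-vt|\le2\delta\omega$. By (G1) and (11), $|\tau-g_{iy_i}|\lesssim A\Lambda^{-5}q$. Since $Aq=\min(Cq,1)$, the minimum in $F$ equals $Aq(1+O(\Lambda^{-5}))$.

By (G4), the sum in $F$ is at most $Aq(1-\delta+O(\delta^2))$ at the right end of the interval. It is at least $Aq(1+\delta+O(\delta^2))$ at the left end. So the zero of $F$ lies inside the interval, and the value of $\alpha_{iy_i}$ follows.

Throughout the interval, a wrong class with $h_{il}>vt+3\delta\omega$ has $g_{il}>\tau$, and one with $h_{il}<vt-3\delta\omega$ has $g_{il}<\tau$. With (G4), this gives the count, the slope and the claim about $J_l$.

Finally, $g_{il}-\tau\lesssim A(\sqrt\Lambda\,v+v|t|+\omega)\lesssim A\Lambda\omega$, which bounds the maximum. The sum of squares is at most this maximum times $\alpha_{iy_i}$. ∎

Suppose every row of $\boldsymbol\alpha$ is as in Lemma 2. Put
$$
\pi_{jl}=\alpha_{jl}/A-\mathbb 1[y_j=l].
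$$
Column $l$ of $\pi$ has $k$ entries of size $O(\Lambda^{-5})$ on class $l$, and $O(ak)$ further nonzero entries of size $O(\Lambda/a)$. Its $\ell_1$ norm is therefore $O(\Lambda k)$.

Let $\mathbf r=\sum_{j\in I}\pi_{jl}\mathbf x_j$ for any index set $I$. Apply (G3) separately to the two groups of entries, and bound the contribution of the means by (G1). Using (10) and (11), we get
$$
\|\mathbf r\|_S\lesssim\Lambda^{-5}v+\frac{\Lambda v}{\sqrt a}+\Lambda^{3/2}k\|S\|+\Lambda^{-8}v\lesssim\Lambda^{-4}v. \tag{14}
$$
For any class $c$, (G1) also gives
$$
|\boldsymbol\mu_c^\top\mathbf r|\lesssim\Lambda^{-8}v+k\operatorname{tr}B\cdot
\begin{cases}\Lambda^{-5},&c=l,\\ \Lambda/a,&c\ne l.\end{cases} \tag{15}
$$

### A.4 Proof of Theorem 1

*First step: a clipped fixed point.* Work on $\mathcal G$. Let $\tilde{\mathbf g}_i(\boldsymbol\alpha)$ be the coordinatewise projection of $\mathbf g_i(\boldsymbol\alpha)$ onto $\mathcal B_i$. Consider the map
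$$
\boldsymbol\alpha\mapsto\big(T_i(\tilde{\mathbf g}_i(\boldsymbol\alpha))\big)_{i\le n}
$$
on matrices whose column $l$ is supported in $J_l$. By Lemma 2, the map preserves this space and depends only on the fields $g_{il}$ with $i\in J_l$.

By (G2) and (G5), the off-diagonal part of $K_{J_lJ_l}$ has norm $O(\Lambda^{-4}q)$. The map is therefore $O(\Lambda^{-4})$-Lipschitz in Frobenius norm. Let $\boldsymbol\alpha$ be its unique fixed point.

*Second step: resampling one observation.* Fix $i$ and let $c=y_i$. Replace $\mathbf z_i$ by an independent copy, and mark all objects built from the new data with a prime. Set $\boldsymbol\alpha'=0$ outside $\mathcal G'$. The primed data, and hence $\boldsymbol\alpha'$, are independent of $\mathbf z_i$.

Work on $\mathcal G\cap\mathcal G'$ and define
$$
D_0^2=\sum_{j\ne i}(\alpha_{jc}-\alpha'_{jc})^2,\qquad D_1^2=\sum_{j\ne i}\sum_{l\ne c}(\alpha_{jl}-\alpha'_{jl})^2 .
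$$
We claim that
$$
D_0\lesssim\Lambda^{-4}A,\qquad D_1\lesssim\Lambda^{-7/2}A/\sqrt a. \tag{16}
$$

For $j\ne i$ we have $T_j=T_j'$, and
$$
g_{jl}-g'_{jl}=\sum_{p\ne i,j}K_{jp}(\alpha_{pl}-\alpha'_{pl})+K_{ji}\alpha_{il}-K'_{ji}\alpha'_{il},\qquad
h_{jl}-h'_{jl}=\mathbb 1[l=c]\,(K_{ji}-K'_{ji}).
$$
The clipped fields satisfy $|\tilde g_{jl}-\tilde g'_{jl}|\le|g_{jl}-g'_{jl}|+A|h_{jl}-h'_{jl}|$.

Entries with $j\notin J_l\cup J_l'$ lie below the threshold interval in both problems, so they affect neither update. Over the remaining entries with $j\ne i$, let $H_0$ be the Euclidean norm of $\tilde g-\tilde g'$ in column $c$, and let $H_1$ be its norm over all other columns. Apply (G2) to $J_l\cup J_l'\cup\{i\}$ in both data sets, and use (13). This gives
$$
H_0\lesssim\Lambda^{-4}q\,(D_0+A),\qquad H_1\lesssim\Lambda^{-4}q\,\big(D_1+A\sqrt{\Lambda/a}\big). \tag{17}
$$
The Lipschitz property of $T_j$ gives $D_0+D_1\lesssim(H_0+H_1)/q$. With (17), this proves the first bound in (16).

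For the second bound, pass from $\tilde{\mathbf g}_j$ to $\tilde{\mathbf g}'_j$ in two moves.

1. Change all coordinates other than $c$. The vector stays in $\mathcal B_j$, because $\mathcal B_j$ and $\mathcal B_j'$ differ only in coordinate $c$. Over all rows, the outputs change by $O(H_1/q)$ in Frobenius norm.
2. Change coordinate $c$, by an amount $x$ say. This changes $F$ by at most $|x|$, so by Lemma 2 it moves $\tau$ by $O(|x|/a)$. Apart from entry $c$, only $O(a)$ entries change, each by $O(|x|/(aq))$. Their joint change has norm $O(|x|/(q\sqrt a))$.

Consequently
$$
D_1\lesssim\frac{H_1}{q}+\frac{H_0}{q\sqrt a}.
$$
With (17), this proves the second bound in (16).

*Third step: the clipping is inactive.* Put $\mathbf r=\sum_{j\ne i}\pi_{jl}\mathbf x_j$ and $\mathbf r'=\sum_{j\ne i}\pi'_{jl}\mathbf x_j$. Then
$$
g_{il}/A-h_{il}=\boldsymbol\mu_c^\top\mathbf r+\mathbf z_i^\top\mathbf r'+\mathbf z_i^\top(\mathbf r-\mathbf r').
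$$
The first term is bounded by (15).

For the second term, $\mathbf r'$ is independent of $\mathbf z_i$. So $|\mathbf z_i^\top\mathbf r'|\lesssim\sqrt\Lambda\,\|\mathbf r'\|_S$ except with probability $n^{-5}$. By (14), this is $O(\Lambda^{-7/2}v)$.

The third term is a sum of $O(ak)$ products $(\pi_{jl}-\pi'_{jl})\,\mathbf z_i^\top\mathbf x_j$. By (G1) and the Cauchy–Schwarz inequality, it is $O(\Lambda v\sqrt a\,D_1/A)$ if $l\ne c$, and $O(\Lambda v\sqrt a\,D_0/A)$ if $l=c$.

Combining these bounds with (10), (11) and (16), we get
$$
|g_{il}/A-h_{il}|\lesssim\Lambda^{-5/2}v+\Lambda^{-19}\omega\lesssim\Lambda^{-2}\omega\quad(l\ne c),\qquad
|g_{ic}/A-h_{ic}|\lesssim\Lambda^{-7}q .
$$
For large $n$, both bounds place $\mathbf g_i$ strictly inside $\mathcal B_i$.

Take a union bound over the $n+1$ good events and the $nL$ Gaussian estimates. With probability at least $1-1/n$, no field is clipped. Hence $\boldsymbol\alpha$ solves (2).

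The primal solution is unique. By complementary slackness and Lemma 2, column $l$ of any dual solution is supported in $J_l$. The vectors $\mathbf x_j$, $j\in J_l$, are linearly independent by (G2). So the dual solution is unique.

Parts 1 and 2 now follow from Lemma 2 and (11). For part 3, (G2) gives $\|\mathbf s_l\|^2\ge kq/2$ and
$$
\|\mathbf w_l/A-\mathbf s_l\|^2\le2q\sum_j\pi_{jl}^2\lesssim\Lambda^{-8}kq .\qquad∎
$$

### A.5 Proof of Theorem 2

Let the test sample be $\mathbf x=\boldsymbol\mu_c+\mathbf z$. The noise $\mathbf z$ is independent of the training data. By (14) and (15), with probability $1-O(1/n)$,
$$
\max_l\big|(\mathbf w_l/A-\mathbf s_l)^\top\mathbf x\big|\lesssim\Lambda^{-3}(1+\gamma)\,v .
$$

Conditionally on $\boldsymbol\mu_c$ and $\mathbf z$, the $L$ numbers $\mathbf s_l^\top\mathbf x$ are independent normals.

- For $l\ne c$, the mean is 0 and the variance is $k\,\mathbf x^\top(S+kB)\mathbf x$.
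- For $l=c$, the mean is $k\,\boldsymbol\mu_c^\top\mathbf x$ and the variance is $k\,\mathbf x^\top S\mathbf x$.

As in Lemma 1, with probability $1-O(1/n)$ these variances are $v^2(1+O(\Lambda^{-9}))$, and the last mean is $\gamma v+O(\Lambda^{-9}v)$. Standardizing the $L$ numbers gives independent standard normals $Z_0,\dots,Z_{L-1}$ such that, with probability $1-O(1/n)$,
$$
\frac{\mathbf w_c^\top\mathbf x-\max_{l\ne c}\mathbf w_l^\top\mathbf x}{Av}=\gamma+Z_0-\max_{1\le l<L}Z_l+O\big(\Lambda^{-3}(1+\gamma)\big).
$$

If $\gamma\le\Lambda$, the remainder is $O(\Lambda^{-2})$, and (7) follows because $Z_0$ has bounded density. If $\gamma>\Lambda$, both the test error and the leading term of (7) are $O(1/n)$. ∎

### A.6 Proofs of Corollaries 1 and 2

*Corollary 1.* If $u/L\to0$, then (5) forces $t\to\infty$. Hence $\bar\Phi(t)/\psi(t)\sim t$ and $t^2\sim2\log(L/u)$, so $a\sim u\sqrt{2\log(L/u)}$. If $u/L\to\infty$, then $t\to-\infty$ and $a\sim L$. For $S=I_d$ we have $u^2=dL/n$, which gives (6). ∎

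*Corollary 2.* Condition (8) says precisely that the Universum increases $\gamma$.

Let $B_0=bI_d$. The Universum multiplies $\operatorname{tr}B$ by $1-m/d$. If $S_0$ is a multiple of $I_d$, it therefore multiplies $\gamma^2$ by $1-m/d<1$.

For general $S_0$, put $Q=I-P$. Splitting $S_0$ into blocks and using the Cauchy–Schwarz inequality gives
$$
\operatorname{tr}S^2\le\operatorname{tr}S_0^2-\operatorname{tr}\big((QS_0Q)^2\big)\le\operatorname{tr}S_0^2-\frac{(\operatorname{tr}QS_0)^2}{m}.
$$
Under (9), the right side is at most $(1-2m/d)\operatorname{tr}S_0^2$, which is less than $(1-m/d)^2\operatorname{tr}S_0^2$. This is (8). ∎

### A.7 Proof of Theorem 3

The maximum of $L-1$ independent standard normals is $(1+o(1))\sqrt{2\log L}$ in probability. By Theorem 2, parts 1 and 2 reduce to checking Assumption B and computing $\gamma$.

*Part 1.* For $P=I$ we have $\operatorname{tr}S^2/\|S\|^2\ge r$, so Assumption B holds. Moreover,
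$$
\gamma^2\le\frac{kb^2d^2}{r\theta^2}=o(\log L).
$$
So the error tends to 1.

*Part 2.* Identify the range of $\Pi$ with $\mathbb R^r$. Write the $m\times d$ Universum matrix as $\sqrt\theta\,G+\sqrt{1+b'}\,\Xi$. Here $G$ is an $m\times r$ standard Gaussian matrix with rows in that range, and $\Xi$ is an independent $m\times d$ standard Gaussian matrix.

The hypotheses imply $r\ll m\ll d$. With probability tending to 1, the least singular value of $G$ is at least $\sqrt m/2$, and $\Xi^\top$ has norm at most $2\sqrt d$ on the column space of $G$.

Let $\mathbf e$ be a unit vector in the range of $\Pi$. Combine the Universum samples with the coefficients $\mathbf p=G(G^\top G)^{-1}\mathbf e/\sqrt\theta$. The result is $\mathbf e+\sqrt{1+b'}\,\Xi^\top\mathbf p$, and $\|\mathbf p\|\le2/\sqrt{\theta m}$. Hence $\theta\|P\mathbf e\|^2\le32d/m$.

So in $S=P+\theta P\Pi P$, the second term has rank at most $r$ and norm at most $32d/m$. It follows that
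$$
\operatorname{tr}S^2=d-m+O(rd^2/m^2)=d\,(1+o(1)),\qquad\frac{\operatorname{tr}S^2}{\|S\|^2}\gtrsim\frac{m^2}{d}\gg r .
$$
Also $k\Lambda^{20}B\preceq P\preceq S$. Thus Assumption B holds, and
$$
\gamma^2=(1+o(1))\,b^2kd=(\kappa+o(1))\,2\log L .
$$
For $\kappa>1$ the error tends to 0.

*Part 3.* We use the information-density converse of [15]. The Universum is independent of the other data, so we may condition on it. Let $\mathcal D_l$ denote the training samples of class $l$, and put
$$
\iota_l=\log\frac{p(\mathbf x\mid\mathcal D_l,\ y=l)}{p(\mathbf x)} .
$$
Let $\mathbb E_0$ denote expectation when $\mathbf x$ is drawn from its marginal law independently of the training data. For any classifier $\hat y$ and any number $\eta$,
$$
\Pr(\hat y=y)=\frac1L\sum_l\mathbb E_0\big[e^{\iota_l}\,\mathbb 1[\hat y=l]\big]\le\Pr(\iota_y>\eta)+\frac{e^\eta}{L}. \tag{18}
$$

The class average is a sufficient statistic for the class mean. Along an eigenvector of $S_0$ with eigenvalue $\lambda\ge1$, its squared correlation with a test sample of the same class is
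$$
\varrho^2=\frac{kb^2}{(\lambda+b)(\lambda+kb)}\le kb^2=o(1).
$$
The $d$ directions contribute independently to $\iota_y$, each with mean $-\frac12\log(1-\varrho^2)$ and variance $\varrho^2$. So $\iota_y$ has mean at most $(\kappa+o(1))\log L$ and variance $O(\log L)$.

If $\kappa<1$, take $\eta=\frac{1+\kappa}{2}\log L$. The first term on the right of (18) tends to 0 by Chebyshev's inequality. The second equals $L^{-(1-\kappa)/2}$, which also tends to 0. ∎
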